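\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1.1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\begin{document}

\title{Matrix Decompositions in One Pass over the Rows and Nearly Input-Sparsity Time: Spectral and Schatten Norm Bounds}
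\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a randomized SVD algorithm that reads the rows of an $m\times n$ matrix $A$ once, in any fixed order, runs in nearly input-sparsity time, and has a spectral norm error with no polynomial dependence on $m$ or $n$. For $r\le k$ and $1/r\le p\le1$, it returns with probability $0.9$ an SVD of rank at most $r$ whose error is $\OO(L^2)(\sigma_{r+1}+\sigma_{k+1}/\sqrt p)+\delta$. It uses $\Ot(\nnz(A)pr+(m+n)kr^2)$ exact arithmetic operations and stores $\Ot((m+n)r)$ numbers. Here $\delta>0$ is a tolerance, $\bar\sigma$ is a known upper bound on $\|A\|_2$, $L=\Theta(\log(mn\bar\sigma/\delta))$, and $\Ot$ hides powers of $L$. Consequently, up to the additive term $\delta$, one pass with polylogarithmic work per nonzero, plus $(m+n)\operatorname{poly}(rL/\e)$ further operations, gives an $\OO(\sqrt r+L^2)$ approximation in the spectral norm, or a $(1+\e)$ approximation in any fixed Schatten norm of finite order. The sketch is sparse and depends on the data. Its entries are generated by Oja's iteration with random complex step sizes.
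\end{abstract}

\section{Introduction}

Randomized algorithms approximate the singular value decomposition (SVD) of a large matrix by compressing it with a random matrix and decomposing the result \cite{HMT}. When the random matrix is sparse, the compression costs little more than reading the input \cite{CW,NN}. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of the $m\times n$ input $A$, $A_r$ for its best rank $r$ approximation, and $\nnz(A)$ for the number of its nonzero entries.

Aizenbud and Averbuch \cite{AA} built such an algorithm from i.i.d.\ sub-Gaussian matrices of width $k$ and density $p$. It has three attractive properties. It needs a single pass over $A$. It costs $\OO(\nnz(A)pk+(m+n)k^2)$ operations. Its spectral norm error is bounded by a multiple of $\sigma_{r+1}$, however large the leading singular values are. This multiple, though, contains the factor $\sqrt{n/k}$, and a tighter bound is left in \cite{AA} for future work.

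Better random matrices do not remove this factor. Sparse embeddings are now well understood \cite{CEMT,Hei}, but even a Gaussian sketch of width $k$ only guarantees an error of order $\sigma_{r+1}+\|A-A_r\|_F/\sqrt k$ \cite{HMT,TYUC}. The same is true of Frequent Directions \cite{GLPW}. For a square matrix with a flat tail of singular values, this is again $\sqrt{n/k}\,\sigma_{r+1}$. More generally, a constant factor approximation from $n^{2-\Omega(1)}$ linear measurements per round requires $\Omega(\log n/\log\log n)$ adaptive rounds \cite{KW23}.

Three lines of work obtain better bounds.
1.~Block Krylov iteration achieves the error $(1+\e)\sigma_{r+1}$ \cite{MM}, and it extends to Schatten norms \cite{BCW}. It makes logarithmically many passes, each of which costs $\nnz(A)r$.
2.~Li and Woodruff \cite{LW} compute a $(1+\e)$ approximation in the Schatten $q$-norm in time $\Ot(\nnz(A)+mn^{\alpha}\operatorname{poly}(r/\e))$, for $m\ge n$. Here $\alpha=0$ for $q\le2$, but $\alpha=(\omega-1)(1-2/q)$ for $q>2$, where $\omega$ is the exponent of matrix multiplication. Improvements for dense matrices are given in \cite{KW24}.
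3.~Price and Xun \cite{PX} show that Oja's iteration \cite{Oja} approximates the leading right singular vector in one pass over the rows and in nearly linear memory, once $\sigma_1/\sigma_2$ exceeds a polylogarithmic threshold. This is the closest earlier result. It concerns rank one.

In this paper we keep all three properties of \cite{AA} and remove the polynomial dependence on the dimension, at every rank. What we require is that the pass be made row by row. For $r\le k$ and $1/r\le p\le1$, Theorem \ref{thm:main} gives, with probability $0.9$, an SVD of rank at most $r$ such that
\begin{equation}\label{eq:main}
\|A-U\Sigma V^*\|_2\le 9L^2\Big(\sigma_{r+1}+\frac{\sigma_{k+1}}{\sqrt p}\Big)+\delta ,
\end{equation}
in $\Ot(\nnz(A)pr+(m+n)kr^2)$ exact arithmetic operations. The quantity $L$ is logarithmic in $m$, $n$ and $\bar\sigma/\delta$, where $\bar\sigma\ge\|A\|_2$ is given, and $\Ot$ hides powers of $L$. Both $U$ and $V$ come from the same pass, and the memory is within a polylogarithmic factor of the size of the output.

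For $p$ near $1/r$ the work per nonzero is polylogarithmic, and \eqref{eq:main} yields the approximation factor $\OO(\sqrt r+L^2)$ (Corollary \ref{cor:spectral}). Moreover, the price of sparsity, $1/\sqrt p$, multiplies only $\sigma_{k+1}$, and $k$ does not affect the work per nonzero. This leads to a $(1+\e)$ approximation in every fixed Schatten norm of finite order, in one pass and in time $\Ot(\nnz(A))+(m+n)\operatorname{poly}(rL/\e)$ (Theorem \ref{thm:schatten}). Thus the factor $n^\alpha$ of \cite{LW} is unnecessary even for single-pass algorithms. Both statements hold up to the additive term $\delta$.

The algorithm grows an orthonormal basis and watches the residuals of the rows, as in online PCA \cite{KL}. It samples the residuals by their squared norms \cite{RV,CMP} and feeds them to $\Ot(r)$ independent copies of Oja's iteration. A copy that becomes long is added to the basis. Each copy has its own random complex step size. A random real step size was recently used for regret minimization in \cite{Online}, and our use of the complex plane is modelled on the proof of the multivariate Golden--Thompson inequality \cite{SBT}. The two main difficulties are that the residuals depend on the copies that watch them, and that the basis must stay small. We handle the first by a sample compression argument \cite{LiWa}. For the second, we show that all the copies, whatever their step sizes, stay near one Krylov subspace of dimension $\Ot(r)$.

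Section \ref{sec:prelim} fixes the model and collects the tools. Section \ref{sec:image} constructs the basis and proves that it conserves the image of $A^*$. Section \ref{sec:decomp} derives the decompositions and their complexity.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Model}\label{sec:model}

Let $M_{m\times n}$ be the set of real $m\times n$ matrices, where $m,n\ge2$. The rows $a_1,\dots,a_m\in\R^n$ of $A$ arrive one at a time, as lists of their nonzero entries. The matrix and the order of its rows are arbitrary, but they do not depend on the random choices of the algorithm. We are given $m$, $n$, $\nnz(A)$, a bound $\bar\sigma\ge\|A\|_2$ and a tolerance $0<\delta\le\bar\sigma$. The parameters satisfy
\[
1\le r\le k\le\min(m,n),\qquad 1/r\le p\le1 .
\]
We put $\sigma_j=0$ for $j>\min(m,n)$. Arithmetic is exact, a uniform or Gaussian variable is drawn at unit cost, and the SVD of an $m\times d$ matrix is charged $\OO(md^2)$ operations. Throughout,
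\[
L=\big\lceil C_0\ln(mn\bar\sigma/\delta)\big\rceil ,
\]
where $C_0$ is a sufficiently large absolute constant. We use without comment that $L$ is large, and that fixed powers of $m$, $n$, $L$ and $\bar\sigma/\delta$ are smaller than $e^{L/1000}$. We also use Weyl's inequality $\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M')$.

\subsection{Triangular Truncation}

The next bound is classical \cite{KP}.

\begin{lemma}\label{lem:tri}
Let $E_1,\dots,E_s$ be orthogonal projections with mutually orthogonal ranges, and let $F_1,\dots,F_s$ be another such family. For every matrix $M$ of matching size,
\[
\Big\|\sum_{i<j}E_iMF_j\Big\|_2\le\lceil\log_2s\rceil\,\|M\|_2 .
\]
The same holds for the sum over $i>j$.
\end{lemma}

\begin{proof}
Group the pairs $(i,j)$ by the most significant binary digit in which $i-1$ and $j-1$ differ. Each group contributes a sum of blocks $(\sum_{i\in I}E_i)M(\sum_{j\in J}F_j)$, where the sets $I$ are disjoint and the sets $J$ are disjoint. Such a sum has norm at most $\|M\|_2$.
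\end{proof}

\subsection{Sums of Random Matrices}

We use the matrix Bernstein inequality in the following form.

\begin{theorem}[Theorem 1.6 in \cite{Tropp}]\label{thm:bern}
Let $Z_i\in M_{d_1\times d_2}$ be independent and centered. Assume that $\|Z_i\|_2\le\beta$, and that $\sum_i\E Z_iZ_i^*$ and $\sum_i\E Z_i^*Z_i$ have norm at most $v$. Then $\|\sum_iZ_i\|_2\le\sqrt{2vL}+\beta L$ with probability at least $1-(d_1+d_2)e^{-L}$.
\end{theorem}

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_m$ be an adapted sequence of symmetric $n\times n$ matrices with $0\preceq Y_t\preceq I$, and let $\bar Y_t=\E_{t-1}Y_t$. With probability at least $1-2ne^{-L}$,
\[
\sum_tY_t\preceq2\sum_t\bar Y_t+LI\qquad\text{and}\qquad\sum_t\bar Y_t\preceq2\sum_tY_t+2LI .
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\log\E_{t-1}e^{Y_t}\preceq2\bar Y_t$ and $\log\E_{t-1}e^{-Y_t}\preceq-\bar Y_t/2$. By Corollary 3.3 in \cite{Tropp}, $\E\tr e^{H+Y}\le\tr\exp(H+\log\E e^Y)$ for a fixed symmetric $H$ and a random symmetric $Y$. Applying this conditionally for $t=m,\dots,1$ gives
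\[
\E\tr\exp\sum_t(Y_t-2\bar Y_t)\le n,\qquad \E\tr\exp\sum_t(\bar Y_t/2-Y_t)\le n .
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Growth of Holomorphic Functions}

The doubling argument in the next proof is due to Domar \cite{Domar}.

\begin{lemma}\label{lem:holo}
Let $\phi$ be holomorphic in a neighborhood of the closed unit disc, with $\phi(0)=1$ and with $\phi'(0)$ real and at least $L$. Assume that $|\phi|\le3^m$ on the disc and that $|\phi|\le1$ on its imaginary diameter. Then $|\phi|>e^{L/6}$ on at least a fraction $2/L^2$ of the area of the disc.
\end{lemma}

\begin{proof}
The function $f=\max(\ln|\phi|,0)$ is continuous and subharmonic. It is at most $2m$ on the disc and vanishes on the imaginary diameter. Let $z_0$ maximize $f$ on $\{|z|\le1/2\}$. In the right half of this smaller disc, the harmonic measure of the circular arc at a real point $x$ is $\frac4\pi\arctan2x$. Hence $f(x)\le\frac8\pi xf(z_0)$ for $0<x<1/2$. Letting $x\to0$ gives $f(z_0)\ge\pi L/8\ge L/3$.

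Let $\alpha>0$ be the fraction of the unit disc on which $f>L/6$, and put $s=2\sqrt\alpha$. Suppose that $f(z)\ge L/3$ and that the closed disc $D$ with center $z$ and radius $s$ lies in the closed unit disc. Then $f>L/6$ on at most a quarter of $D$, so the sub-mean value inequality gives $f(z)\le L/6+\frac14\max_Df$. Therefore $\max_Df\ge2f(z)$.

If $s\lceil\log_2m\rceil\le1/2$, we can repeat this step $\lceil\log_2m\rceil$ times, starting from $z_0$. We then reach a point where $f\ge mL/3>2m$, which is impossible. Thus $\alpha\ge(4\lceil\log_2m\rceil)^{-2}\ge2/L^2$.
\end{proof}

\section{Image conservation by adaptive sparse sketches}\label{sec:image}

The goal of this section is to find, in one pass, a matrix $Q$ with $\Ot(r)$ orthonormal columns for which $\|A-AQQ^*\|_2$ is small. We work at a fixed scale, at which the target error is $\sqrt{3L}$. The right scale is found in Section \ref{sec:decomp}. Put
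\[
N=rL^8,\qquad \ell=3NL^3,\qquad \Lambda=8L .
\]
For $x\in\R^n$ and $\eta\in\CC$, define
\begin{equation}\label{eq:cayley}
\Phi_x(\eta)=I+\frac{\eta}{1-\eta\|x\|^2/2}\,xx^* .
\end{equation}
This is the midpoint version of Oja's update. The matrix $\Phi_x(\eta)$ is normal. It is the identity on $x^\perp$, and its eigenvalue on $x$ is $(1+\eta\|x\|^2/2)/(1-\eta\|x\|^2/2)$. It is therefore unitary for imaginary $\eta$, and its norm is at most $3$ when $|\eta|\le1$ and $\|x\|\le1$.

To \emph{append} a vector to $Q$ means to add its normalized component orthogonal to the current columns, if this component is nonzero. At every moment, $d$ is the number of columns of $Q$ and $P=QQ^*$. Let $G_0,\dots,G_N\in M_{n\times L}$ be standard Gaussian matrices and let $\theta_1,\dots,\theta_m$ be uniform on $[0,1]$. They are all independent, and each is generated when it is needed.

\begin{alg}[Single-pass basis construction]\label{alg:basis}\leavevmode

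\noindent\textbf{Input:} The rows $a_1,\dots,a_m$ and a rank $r$.

\noindent\textbf{Output:} A matrix $Q$ with orthonormal columns. The algorithm aborts as soon as $d>N$.

\smallskip\noindent
Start with an empty $Q$. For $j=1,\dots,\ell$, independently draw a \emph{probe}. It consists of a step size $\eta_j$, uniform in the complex unit disc, and a vector $y_j$, uniform on the unit sphere of $\CC^n$. For $t=1,\dots,m$:
\begin{enumerate}
\item Compute $\nu_t=\frac3{2L}\|G_d^*(I-P)a_t\|^2$.
\item If $\nu_t>1$, append $a_t$ to $Q$ and reset $\nu_t$ to $0$.
\item Set $d_t=d$, $P_t=P$, $\rho_t=(I-P_t)a_t$ and $p_t=\min(1,L^2\nu_t)$.
\item If $\theta_t<p_t$, the row is \emph{sampled} and $x_t=\rho_t/\sqrt{p_t}$. Otherwise $x_t=0$.
\item For every $j$, replace $y_j$ by $\Phi_{x_t}(\eta_j)y_j$.
\item While $\|(I-P)y_j\|>\Lambda$ for some $j$, take the least such $j$ and append $\operatorname{Re}y_j$ and $\operatorname{Im}y_j$ to $Q$. We say that probe $j$ \emph{fires}.
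\end{enumerate}
\end{alg}

Each probe accumulates a sparse linear combination of the residuals $\rho_t$, with coefficients that are computed from the data. The dense vectors $\rho_t$ are never formed (see Section \ref{sec:cost}).

Call the estimate in step 1 \emph{accurate} if it lies between $\|(I-P)a_t\|^2$ and $2\|(I-P)a_t\|^2$. The matrix $G_d$ is independent of the basis with which it is used, and $\P(|\chi^2_L/L-1|>1/3)\le2e^{-L/72}$. Hence all the estimates are accurate, except with probability $2m(N+1)e^{-L/72}$. In the analysis we stop the run at the first inaccurate estimate. In the stopped run,
\begin{equation}\label{eq:est}
\|\rho_t\|^2\le\nu_t\le2\|\rho_t\|^2,\qquad \|x_t\|\le1,\qquad \|x_t\|\le1/L\ \text{ if }p_t<1 .
\end{equation}
Let $m'$ be the number of rows that reach step 3. Let $R,X\in M_{m\times n}$ have the rows $\rho_t$ and $x_t$ for $t\le m'$, and zero rows afterwards.

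Step 5 adds a multiple $u_tx_t$ to a probe. Just before this step we have $\|(I-P_t)y_j\|\le\Lambda$, and $x_t=(I-P_t)x_t$. Therefore every probe satisfies, at all times,
\begin{equation}\label{eq:short}
|u_t|\le2\Lambda,\qquad \|y_j\|\le3m\Lambda .
\end{equation}

The proof has two parts. Lemmas \ref{lem:sample}--\ref{lem:all} show that \eqref{eq:short} forces $\|R\|_2$ to be small. Lemmas \ref{lem:residual} and \ref{lem:count} show that few probes fire. The parts are joined in Theorem \ref{thm:basis}.

\begin{lemma}[Sampling conserves the residual]\label{lem:sample}
With probability at least $1-2ne^{-L}$,
\begin{equation}\label{eq:sample}
X^*X\preceq2R^*R+L^{-1}I\qquad\text{and}\qquad R^*R\preceq2X^*X+2L^{-1}I .
\end{equation}
\end{lemma}

\begin{proof}
Condition on the initial probes and on the matrices $G_d$, and reveal $\theta_1,\theta_2,\dots$ in order. Then $\rho_t$ and $p_t$ are known before $\theta_t$, and $\E_{t-1}x_tx_t^*=\rho_t\rho_t^*$. Let $Y_t=L^2x_tx_t^*$ if $t\le m'$ and $p_t<1$, and let $Y_t=0$ otherwise. By \eqref{eq:est}, Lemma \ref{lem:mart} applies. The remaining rows are the same in $X$ and in $R$.
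\end{proof}

\begin{lemma}[One probe detects a large norm]\label{lem:one}
Let $X\in M_{m\times n}$ be a fixed matrix whose rows $x_t$ have norm at most $1$, and assume that $\|X\|_2^2\ge L$. Put $\Phi(\eta)=\Phi_{x_m}(\eta)\cdots\Phi_{x_1}(\eta)$. For a freshly drawn probe $(\eta,y)$,
\[
\P\big(\|\Phi(\eta)y\|>3m\Lambda\big)\ge L^{-2}.
\]
\end{lemma}

\begin{proof}
Choose a unit vector $v\in\R^n$ with $\|Xv\|^2\ge L$, and let $\phi(\eta)=v^*\Phi(\eta)v$. This function is holomorphic for $|\eta|<2$, with $\phi(0)=1$ and $\phi'(0)=\|Xv\|^2$. The other hypotheses of Lemma \ref{lem:holo} follow from the properties of \eqref{eq:cayley}. Thus $\|\Phi(\eta)^*v\|\ge|\phi(\eta)|>e^{L/6}$ with probability at least $2/L^2$.

For a unit vector $w\in\CC^n$, we have $\P(|w^*y|^2\ge\frac1{2n})=(1-\frac1{2n})^{n-1}\ge\frac12$. Hence, with probability at least $L^{-2}$,
\[
\|\Phi(\eta)y\|\ge|v^*\Phi(\eta)y|\ge e^{L/6}/\sqrt{2n}>3m\Lambda .\qedhere
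\]
\end{proof}

In Algorithm \ref{alg:basis} the matrix $X$ depends on the probes, so Lemma \ref{lem:one} does not apply directly. However, $X$ can be reconstructed from the few probes that fire.

\begin{lemma}[The sampled residual is small]\label{lem:all}
With probability at least $1-e^{-L}$, we have $\|X\|_2^2\le L$.
\end{lemma}

\begin{proof}
Condition on all the $G_d$ and $\theta_t$. A \emph{schedule} consists of a final time $t_0\le m$ and an ordered list of at most $N$ pairs $(t,j)$, where $t<t_0$ and $j\le\ell$. There are at most $m(m\ell+1)^N\le e^{NL}$ schedules.

Given a schedule $S$, run the algorithm up to step 5 of time $t_0$, but replace step 6 by firing exactly the listed probes at the listed times. Let $X_S$ be the resulting matrix of the vectors $x_t$, completed by zero rows. If this run stops or aborts earlier, let $X_S=0$. The matrix $X_S$ is a function of the listed probes alone, and its rows have norm at most $1$. At least $\ell-N$ probes are not listed, and they are independent of $X_S$.

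Call $S$ \emph{bad} if $\|X_S\|_2^2\ge L$ and every unlisted probe has norm at most $3m\Lambda$ after it is updated by the rows of $X_S$. By Lemma \ref{lem:one},
\[
\P(S\text{ is bad})\le(1-L^{-2})^{\ell-N}\le e^{-2NL}.
\]
Hence, with probability at least $1-e^{-NL}$, no schedule is bad.

Now consider the actual run. We may assume that $m'\ge1$. Each firing adds a column to $Q$, so there are at most $N$ firings before time $m'$. Together with $t_0=m'$ they form a schedule $S$ for which $X_S=X$. If $\|X\|_2^2\ge L$, this schedule is bad by \eqref{eq:short}.
\end{proof}

Since the projection $P_t$ changes with time, $R$ need not be close to a matrix of rank $r$. The next lemma shows that it is close to a matrix of rank $\Ot(r)$, however many columns $Q$ has. Both this lemma and the one after it are deterministic.

\begin{lemma}[Singular values of the residual]\label{lem:residual}
Assume that
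\begin{equation}\label{eq:scale}
\sigma_1\le e^{L/4},\qquad \sigma_{r+1}\le L^{-3/2},
\end{equation}
and that $\|R\|_2^2\le3L$. Then $\sigma_j(R)\le2L^{-1/2}$ for all $j>4rL^3$.
\end{lemma}

\begin{proof}
Let $h_t$ be the rows of $A_r$. Write $R=R_1+R_2$, where for $t\le m'$ the rows of $R_1$ and $R_2$ are $(I-P_t)h_t$ and $(I-P_t)(a_t-h_t)$.

The ranges of the $P_t$ increase. With $P_0=0$ and $P_{m'+1}=I$, we have $I-P_t=\sum_{j>t}(P_j-P_{j-1})$. Thus $R_2$ is a triangular truncation of $A-A_r$, and Lemma \ref{lem:tri} gives $\|R_2\|_2\le L\sigma_{r+1}\le L^{-1/2}$.

For $R_1$ we use the determinant potential of online row sampling \cite{CMP}. Let $M_t=I+\sum_{s\le t}h_sh_s^*$, and let $w$ be a unit vector with $P_tw=0$. Then $a_s^*w=\rho_s^*w$ for all $s\le t$, so
\[
w^*M_tw\le1+(\|R\|_2+\sigma_{r+1})^2\le4L .
\]
By the Cauchy--Schwarz inequality, $(w^*h_t)^2\le4L\,h_t^*M_t^{-1}h_t$. Maximizing over $w$ gives
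\[
\|(I-P_t)h_t\|^2\le4L\,h_t^*M_t^{-1}h_t=4L\Big(1-\frac{\det M_{t-1}}{\det M_t}\Big)\le4L\ln\frac{\det M_t}{\det M_{t-1}} .
\]
Summing over $t$, we get $\|R_1\|_F^2\le4Lr\ln(1+\sigma_1^2)\le4rL^2$. Hence $\sigma_j(R_1)\le L^{-1/2}$ for $j>4rL^3$, and Weyl's inequality completes the proof.
\end{proof}

\begin{lemma}[The basis stays small]\label{lem:count}
Assume \eqref{eq:sample}, \eqref{eq:scale} and $\|X\|_2^2\le L$. Then at most $N$ columns are appended to $Q$.
\end{lemma}

\begin{proof}
The proof has four steps. The first counts the appended rows. The other three count the firings.

\begin{description}
\item[Step 1:] Suppose that $h\ge r$ rows are appended. Each of them is at distance more than $2^{-1/2}$ from the span of the earlier ones. The volume that they span is at most $\sigma_1\cdots\sigma_h$. Thus $2^{-h/2}\le e^{rL/4}2^{-(h-r)}$, which gives $h\le rL$.

\item[Step 2:] For a square matrix $H$, let $\mathcal T(H)$ be its strictly lower triangular part plus half of its diagonal. We show that $T=\mathcal T(XX^*)$ has a decomposition
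\begin{equation}\label{eq:split}
T=T_0+T_1,\qquad \rank T_0\le64rL^5,\qquad \|T_0\|_2\le m,\qquad \|T_1\|_2\le\tfrac12 .
\end{equation}
By \eqref{eq:sample}, $\|R\|_2^2\le3L$. Lemma \ref{lem:residual} and \eqref{eq:sample} then give $\sigma_j(X)^2\le9/L$ for $j>4rL^3$. Splitting the spectrum of $XX^*$ at this index, we obtain $XX^*=H'+H''$ with
\[
\|H'\|_F^2\le4rL^5,\qquad \|H'\|_F\le\|X\|_F^2\le m,\qquad \|H''\|_2\le9/L .
\]
By Lemma \ref{lem:tri}, $\|\mathcal T(H'')\|_2\le9(\lceil\log_2m\rceil+1)/L\le1/4$. Since $\|\mathcal T(H')\|_F\le\|H'\|_F$, at most $64rL^5$ singular values of $\mathcal T(H')$ exceed $1/4$. Taking $T_0$ to be the corresponding part of its SVD proves \eqref{eq:split}.

\item[Step 3:] Define the complex subspace
\[
\mathcal K=\sum_{i=0}^{L-1}\operatorname{range}(T_1^iT_0).
\]
Its dimension is at most $D=64rL^6$. Consider any probe, with step size $\eta$, initial vector $y^0$ and final vector $y=y^0+X^*u$. Here $u=(u_1,\dots,u_m)$, and by \eqref{eq:cayley},
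\[
\Big(1-\frac{\eta\|x_t\|^2}2\Big)u_t=\eta\,x_t^*\Big(y^0+\sum_{s<t}u_sx_s\Big).
\]
In matrix form this is $u=\eta(Xy^0+Tu)$. Since $|\eta|\le1$, \eqref{eq:split} gives
\[
u=\eta(I-\eta T_1)^{-1}Xy^0+\sum_{i\ge0}\eta^{i+1}T_1^iT_0u .
\]
The first term has norm at most $2\sqrt L$. The terms with $i<L$ lie in $\mathcal K$. By \eqref{eq:short}, the terms with $i\ge L$ have total norm at most $2^{1-L}m\cdot2\Lambda\sqrt m\le1$. Therefore
\begin{equation}\label{eq:near}
\dist(y,X^*\mathcal K)\le1+\sqrt L\,(2\sqrt L+1)\le\Lambda/2 .
\end{equation}
The subspace $X^*\mathcal K$ is the same for all the probes.

\item[Step 4:] After a probe fires, it lies in the complex span of $Q$. It is orthogonal to all later $x_t$, so it never changes or fires again. Suppose that $f\ge2D$ probes fire, and let $Z\in\CC^{n\times f}$ contain their final vectors in the order of firing. Each column is at distance more than $\Lambda$ from the span of the earlier ones. Hence $f\le n$ and $\det(Z^*Z)\ge\Lambda^{2f}$.

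On the other hand, \eqref{eq:short} gives $\sigma_1(Z)^2\le9m^2n\Lambda^2\le2^L\Lambda^2$, and \eqref{eq:near} gives
\[
\sum_{j>D}\sigma_j(Z)^2\le f\Lambda^2/4\le(f-D)\Lambda^2/2 .
\]
By the inequality of arithmetic and geometric means,
\[
\Lambda^{2f}\le\det(Z^*Z)\le(2^L\Lambda^2)^D(\Lambda^2/2)^{f-D}.
\]
Thus $f\le(L+1)D$, and this bound also holds when $f<2D$.
\end{description}
In total, at most $rL+2(L+1)D\le rL^8=N$ columns are appended.
\end{proof}

\begin{theorem}[Image conservation]\label{thm:basis}
With probability at least $1-e^{-L/100}$, Algorithm \ref{alg:basis} has the following properties.
\begin{enumerate}
\item[(a)] All the estimates are accurate and $\|R\|_2\le\sqrt{3L}$. In particular, if the algorithm does not abort, then $\|A-AQQ^*\|_2\le\sqrt{3L}$.
\item[(b)] If $A$ satisfies \eqref{eq:scale}, the algorithm does not abort.
\end{enumerate}
\end{theorem}

\begin{proof}
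Outside an event of probability $2m(N+1)e^{-L/72}+(2n+1)e^{-L}\le e^{-L/100}$, the estimates are accurate and the conclusions of Lemmas \ref{lem:sample} and \ref{lem:all} hold. Then $\|R\|_2^2\le2L+2/L\le3L$. If the algorithm does not abort, then $A(I-QQ^*)=R(I-QQ^*)$. This proves (a). Part (b) is Lemma \ref{lem:count}.
\end{proof}

Part (a) needs no assumption on the singular values. This allows us to try several scales in parallel and to trust any run that survives.

\section{Approximate matrix decompositions}\label{sec:decomp}

\subsection{Single-Pass Randomized SVD}

To obtain a decomposition, we also need the coordinates of each row in the basis. Computing them exactly would cost $N$ operations per nonzero. Instead, we solve a least squares problem on a sparse random set of columns \cite{DMM}.

Let $Q^{(d)}$ consist of the first $d$ columns of $Q$, and let $q_{d,1},\dots,q_{d,n}$ be its rows. Put
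\[
K=L^2(k+N),\qquad \pi_{d,j}=\min\big(1,\;p+K\|q_{d,j}\|^2\big).
\]
When $Q$ reaches $d$ columns, draw independent variables $\xi_{d,j}$ that equal $1/\pi_{d,j}$ with probability $\pi_{d,j}$ and are $0$ otherwise. Let $\Omega_d=\operatorname{diag}(\xi_{d,1},\dots,\xi_{d,n})$ and $H_d=Q^{(d)*}\Omega_dQ^{(d)}$. In step 3 of Algorithm \ref{alg:basis}, record
\begin{equation}\label{eq:coef}
b_t=H_d^{\dagger}\,Q^{(d)*}\Omega_d\,a_t,\qquad d=d_t .
\end{equation}
The matrices $\Omega_d$ have no influence on the run. Vectors in $\R^d$ are padded with zeros to the final number of columns of $Q$, and $B$ denotes the matrix with the rows $b_t$.

We use the following splitting twice. The vectors $P_ta_t$ span at most $N$ dimensions, so $\sigma_{k+N+1}(R)\le\sigma_{k+1}$. Let $R'$ be the best rank $k+N$ approximation of $R$. If $\|R\|_2^2\le3L$, then
\begin{equation}\label{eq:Rsplit}
R=R'+R'',\qquad \|R'\|_F^2\le3L(k+N),\qquad \|R''\|_2\le\sigma_{k+1},
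\end{equation}
and the rows of $R'$ are orthogonal to those of $R''$.

\begin{lemma}\label{lem:coef}
Fix a run of Algorithm \ref{alg:basis} that does not abort and satisfies part (a) of Theorem \ref{thm:basis}. With probability at least $1-e^{-L/2}$ over the matrices $\Omega_d$,
\[
\|A-BQ^*\|_2\le2\sqrt L+4L^{3/2}\sigma_{k+1}/\sqrt p .
\]
\end{lemma}

\begin{proof}
Only indices with $\pi_{d,j}<1$ are random, and the sums over $(d,j)$ below are restricted to them. These indices satisfy
\[
\|q_{d,j}\|^2/\pi_{d,j}\le1/K,\qquad \|q_{d,j}\|/\pi_{d,j}\le(pK)^{-1/2},\qquad \E(\xi_{d,j}-1)^2\le1/\pi_{d,j}\le1/p .
\]
Apply Theorem \ref{thm:bern} to $H_d-I=\sum_j(\xi_{d,j}-1)q_{d,j}q_{d,j}^*$, with $\beta=v=1/K$. With probability at least $1-2N^2e^{-L}$, every $d$ satisfies $\|H_d-I\|_2\le\frac12N^{-1/2}$, and hence $\|H_d^{-1}-I\|_2\le N^{-1/2}$.

For $d=d_t$ we have $a_t=Q^{(d)}Q^{(d)*}a_t+\rho_t$ and $Q^{(d)*}\rho_t=0$. Therefore
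\[
b_t=Q^{(d)*}a_t+H_d^{-1}f_t,\qquad\text{where}\quad f_t=Q^{(d)*}(\Omega_d-I)\rho_t .
\]
Let $F$ and $\tilde F$ have the rows $f_t$ and $H_{d_t}^{-1}f_t$. Then $A-BQ^*=R-\tilde FQ^*$. Since $F$ has at most $N$ columns, $\|\tilde F-F\|_F\le N^{-1/2}\|F\|_F\le\|F\|_2$. Thus
\begin{equation}\label{eq:viaF}
\|A-BQ^*\|_2\le\sqrt{3L}+2\|F\|_2 .
\end{equation}

It remains to bound $F$. Let $c_{d,j}\in\R^m$ be the $j$th column of $R$, with the entries for which $d_t\ne d$ replaced by zero. Define $c'_{d,j}$ and $c''_{d,j}$ in the same way from $R'$ and $R''$. Then
\[
F=\sum_{d,j}Z_{d,j},\qquad Z_{d,j}=(\xi_{d,j}-1)\,c_{d,j}q_{d,j}^* .
\]
The terms are independent and centered. Since $pK\ge L^{10}$, their norms are at most $\sqrt{3L/(pK)}\le1/L$. The matrix $\sum_{d,j}c_{d,j}c_{d,j}^*$ is dominated by a block diagonal part of $RR^*$, so $\|\sum\E Z_{d,j}Z_{d,j}^*\|_2\le3L/K\le3/L$.

For the other variance, let $w$ be a unit vector. We have $\|c_{d,j}\|^2\le2\|c'_{d,j}\|^2+2\|c''_{d,j}\|^2$, and $\sum_d\|c''_{d,j}\|^2\le\sigma_{k+1}^2$ for every $j$. Hence
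\[
\sum_{d,j}\E\|Z_{d,j}w\|^2\le\sum_{d,j}\frac{\|c_{d,j}\|^2(q_{d,j}^*w)^2}{\pi_{d,j}}
\le\frac{2\|R'\|_F^2}K+\frac{2\sigma_{k+1}^2}p\sum_{j=1}^n\max_d\,(q_{d,j}^*w)^2 .
\]
Let $d(j)$ attain the maximum. The matrix with the rows $q_{d(j),j}$ is obtained from $Q$ by keeping the first $d(j)$ entries of row $j$. After grouping the rows by the value of $d(j)$, it is a triangular truncation of $Q$. By Lemma \ref{lem:tri} its norm is at most $\lceil\log_2(N+1)\rceil\le L$, so the last sum is at most $L^2$.

Theorem \ref{thm:bern} now applies with $\beta=1/L$ and $v=6/L+2L^2\sigma_{k+1}^2/p$. With probability at least $1-(m+N)e^{-L}$, it gives $\|F\|_2\le5+2L^{3/2}\sigma_{k+1}/\sqrt p$. Substituting this into \eqref{eq:viaF} proves the lemma.
\end{proof}

Algorithm \ref{alg:svd} runs this construction at $L+1$ scales. Each run is allowed
\[
\mathcal B=L^{27}\big(\nnz(A)pr+(m+n)kr^2\big)
\]
operations. The correctness of the algorithm is proved in Theorem \ref{thm:main}, and the operations are counted in Section \ref{sec:cost}.

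\begin{alg}[Single-pass randomized SVD]\label{alg:svd}\leavevmode

\noindent\textbf{Input:} The rows of $A$ and the parameters of Section \ref{sec:model}.

\noindent\textbf{Output:} Matrices $U$ and $V$ with at most $r$ orthonormal columns, and a diagonal matrix $\Sigma$.
\begin{enumerate}
\item During a single pass, for each $\tau=2^i\delta/L$ with $0\le i\le L$, run an independent copy of Algorithm \ref{alg:basis} on $A/\tau$ and record the coefficients \eqref{eq:coef}.
\item Discard a copy when it aborts or exceeds $\mathcal B$ operations.
\item Take $B$ and $Q$ from the surviving copy with the smallest $\tau$. If none survives, report failure.
\item Compute the rank $r$ truncated SVD $U\Sigma\tilde V^*$ of $\tau B$, and set $V=Q\tilde V$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, let $1\le r\le k\le\min(m,n)$ and $1/r\le p\le1$. Algorithm \ref{alg:svd} reads the rows of $A$ once, performs $\Ot(\nnz(A)pr+(m+n)kr^2)$ operations and stores $\Ot((m+n)r)$ numbers. With probability at least $0.9$,
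\[
\|A-U\Sigma V^*\|_2\le9L^2\Big(\sigma_{r+1}+\frac{\sigma_{k+1}}{\sqrt p}\Big)+\delta .
\]
\end{theorem}

\begin{proof}
The pass costs $\OO(L\mathcal B)$ by construction, and the final step costs $\OO((m+n)N^2)$. The memory is counted in Section \ref{sec:cost}.

We analyze every copy as if it had no limit on its operations, since the limit only discards copies. Except with probability $(L+1)(e^{-L/100}+e^{-L/2})\le0.01$, the conclusions of Theorem \ref{thm:basis} and Lemma \ref{lem:coef} hold for all the copies. Then every surviving copy gives a matrix $\tilde A=\tau BQ^*$ with
\begin{equation}\label{eq:each}
\|A-\tilde A\|_2\le2\sqrt L\,\tau+4L^{3/2}\sigma_{k+1}/\sqrt p .
\end{equation}

Let $\tau_*$ be the smallest scale that is at least $\max(L^{3/2}\sigma_{r+1},\sigma_{k+1}/\sqrt p)$. It exists because $2^L\delta/L\ge L^{3/2}\sqrt r\,\bar\sigma$. Since $\sigma_1/\tau_*\le L\bar\sigma/\delta\le e^{L/4}$, the matrix $A/\tau_*$ satisfies \eqref{eq:scale}, and its copy does not abort. By Lemma \ref{lem:cost} below, this copy stays within $\mathcal B$ operations outside a further event of probability $0.02$. Hence the selected scale satisfies
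\[
\tau\le\tau_*\le\delta/L+2L^{3/2}\sigma_{r+1}+2\sigma_{k+1}/\sqrt p .
\]
Finally, $U\Sigma V^*$ is a best rank $r$ approximation of $\tilde A$. By Weyl's inequality,
\[
\|A-U\Sigma V^*\|_2\le\|A-\tilde A\|_2+\sigma_{r+1}(\tilde A)\le\sigma_{r+1}+2\|A-\tilde A\|_2 .
\]
Substituting \eqref{eq:each} and the bound on $\tau$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:spectral}
In the model of Section \ref{sec:model}, one pass over the rows, $\Ot(\nnz(A)+(m+n)r^3)$ operations and $\Ot((m+n)r)$ memory suffice to compute, with probability at least $0.9$, an SVD of rank at most $r$ such that
\[
\|A-U\Sigma V^*\|_2\le(9\sqrt r+18L^2)\,\sigma_{r+1}+\delta .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $k=r$ and $p=\min(1,L^4/r)$.
\end{proof}

\subsubsection{Computational Complexity of Algorithm \ref{alg:svd}}\label{sec:cost}

We describe the implementation of one copy. We store $(I-P)G_d$, $\Omega_d$ and $H_d^\dagger$, and recompute them whenever $d$ changes.

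Only the part $(I-P)y_j$ of a probe affects the run. We represent it by a vector $z_j$ with $(I-P)z_j=(I-P)y_j$, together with $Q^*z_j$ and the number $\|(I-P)z_j\|^2$. For a sampled row we compute $Q^*a_t$, and then
\[
\rho_t^*y_j=a_t^*z_j-(Q^*a_t)^*(Q^*z_j),\qquad \|\rho_t\|^2=\|a_t\|^2-\|Q^*a_t\|^2 .
\]
To add $u_tx_t$ to $y_j$, we add the sparse vector $u_ta_t/\sqrt{p_t}$ to $z_j$ and update $Q^*z_j$. The squared norm increases by $2\operatorname{Re}(\bar u_tx_t^*y_j)+|u_t|^2\|x_t\|^2$. This costs $\OO(\nnz(a_t)+N)$ operations per probe. Steps 5 and 6 are skipped for a row that is not sampled.

Let $S_1$ be the total number of nonzeros in the sampled rows, and let $S_2=\sum_t\nnz(\Omega_{d_t}a_t)$. Table \ref{tab:cost} lists the costs. Since $d\le\min(n,N+1)$, a copy stores $\OO(n\ell+mN)=\Ot((m+n)r)$ numbers.

\begin{table}[h]
\caption{Operations in one copy of Algorithm \ref{alg:basis}, including the coefficients}\label{tab:cost}
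\centering
\begin{tabular}{|l|c|}
\hline
Task & Total cost\\ \hline\hline
Reading the rows and computing the estimates $\nu_t$ & $\OO(L\nnz(A)+Lm)$\\ \hline
Updating and testing the probes & $\OO(\ell S_1+m\ell N)$\\ \hline
Computing the coefficients $b_t$ & $\OO(\nnz(A)+NS_2+mN^2)$\\ \hline
Appending columns and recomputing the stored quantities & $\OO(nN(N^2+\ell))$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:cost}
Assume that the input of a copy satisfies $\sigma_{k+1}\le\sqrt p$. The probability that the copy satisfies part (a) of Theorem \ref{thm:basis} and needs more than $\mathcal B$ operations is at most $0.02$.
\end{lemma}

\begin{proof}
Let $\rho'_t$ be the rows of $R'$ in \eqref{eq:Rsplit}. When part (a) holds, $p_t\le2L^2\|\rho_t\|^2\le2L^2(p+\|\rho'_t\|^2)$. Therefore
\[
\sum_tp_t\nnz(a_t)\le\bar S,\qquad\text{where}\quad\bar S=2L^2\big(p\nnz(A)+3Ln(k+N)\big).
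\]
Count the nonzeros of a sampled row $t$ only if $\sum_{s\le t}p_s\nnz(a_s)\le\bar S$. This condition is known before $\theta_t$, so the expected count is at most $\bar S$. When part (a) holds, the count equals $S_1$. By Markov's inequality, the probability that part (a) holds and $S_1>100\bar S$ is at most $0.01$.

Next, $\sum_j\|q_{d_t,j}\|^2=d_t\le N$, so $\E S_2\le p\nnz(A)+mKN$. The variable $S_2$ exceeds $100$ times this bound with probability at most $0.01$.

Substitute these two bounds into Table \ref{tab:cost}, and use $pr\ge1$ and $k\ge r$. The total is $\OO(L^{26})(\nnz(A)pr+(m+n)kr^2)\le\mathcal B$.
\end{proof}

\begin{remark}
If only $\Sigma$ and $V$ are needed, we can accumulate $B^*B$ instead of storing $B$. The memory is then $\Ot(nr)$.
\end{remark}

\subsection{Approximation in Schatten Norms}

Write $\|M\|_{S_q}=(\sum_j\sigma_j(M)^q)^{1/q}$. We call a unitarily invariant norm \emph{normalized} if it agrees with the spectral norm on matrices of rank one.

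\begin{theorem}\label{thm:schatten}
Fix $1\le q<\infty$, and let $0<\e<1$. In the model of Section \ref{sec:model}, there is an algorithm that reads the rows of $A$ once and returns the SVD of a matrix $\hat A$ of rank at most $r$ with the following property. With probability at least $0.9$, every normalized unitarily invariant norm satisfies
\[
\|A-\hat A\|\le\|A-A_r\|+\e\|A-A_r\|_{S_q}+\delta .
\]
In particular, $\|A-\hat A\|_{S_{q'}}\le(1+\e)\|A-A_r\|_{S_{q'}}+\delta$ for all $1\le q'\le q$. With $L'=\ln(mn\bar\sigma/(\e\delta))$, the algorithm performs
\[
\nnz(A)\operatorname{poly}(L')+(m+n)\operatorname{poly}(rL'/\e)
\]
operations and stores $(m+n)\operatorname{poly}(rL'/\e)$ numbers. The polynomials depend only on $q$.
\end{theorem}

\begin{proof}
Let $\Delta=\|A-A_r\|_{S_q}$, so that $\sigma_{r+j}\le\Delta j^{-1/q}$ for $j\ge1$. Put $J=2r+\lceil(4r/\e)^q\rceil$. We use the tolerance $\delta/(2J)$, for which $L=\OO(qL')$. Define
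\[
M=72L^2J/\e,\qquad r_1=r+\lceil M^q\rceil,\qquad k=r_1+\big\lceil(M\sqrt{r_1})^q\big\rceil,
\]
where $r_1$ and $k$ are replaced by $\min(m,n)$ if they exceed it. Then $\sigma_{r_1+1}\le\Delta/M$ and $\sqrt{r_1}\,\sigma_{k+1}\le\Delta/M$.

Run Algorithm \ref{alg:svd} with rank $r_1$, this $k$, and $p=1/r_1$. The time and the memory are as claimed. By Theorem \ref{thm:main}, with probability at least $0.9$ its output $\tilde A$ satisfies
\[
\|A-\tilde A\|_2\le\gamma,\qquad\text{where}\quad\gamma=\frac{\e\Delta}{4J}+\frac\delta{2J}.
\]
Let $\hat A$ be the rank $r$ truncation of $\tilde A$. Weyl's inequality gives
\[
\sigma_i(A-\hat A)\le\sigma_{r+i}+2\gamma\quad(i\ge1),\qquad\qquad \sigma_i(A-\hat A)\le\sigma_{i-r}\quad(i>r).
\]
As in \cite{LW}, we treat the leading singular values and the remaining ones separately. Let $e_i=\max(\sigma_i(A-\hat A)-\sigma_{r+i},0)$. Using the first bound for $i\le J$ and the second for $i>J$, we get
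\[
\sum_ie_i\le2J\gamma+\sum_{i>J}(\sigma_{i-r}-\sigma_{i+r})\le2J\gamma+2r\sigma_{J-r+1}\le\e\Delta+\delta .
\]
A normalized unitarily invariant norm is a monotone norm of the vector of singular values, and it is dominated by the $\ell_1$ norm of that vector. Hence $\|A-\hat A\|\le\|A-A_r\|+\sum_ie_i$. The statement about $S_{q'}$ follows from $\Delta\le\|A-A_r\|_{S_{q'}}$.
\end{proof}

\section*{Conclusion}

We showed that a single pass over the rows and nearly input-sparsity time are together compatible with error bounds that have no polynomial dependence on the dimensions. Up to an additive tolerance, the approximation factor is $\OO(\sqrt r+L^2)$ in the spectral norm and $1+\e$ in each fixed Schatten norm of finite order.

The results are asymptotic. The powers of $L$ in the running time are large, rounding errors were not analyzed, and we report no experiments. Unlike a linear sketch, the algorithm needs whole rows (or whole columns) and does not support arbitrary updates of the entries. We do not prove that the factor $\sqrt r$ is necessary, and we do not settle the question in \cite{Woo} of whether a $(1+\e)$ spectral norm approximation can be computed in input-sparsity time.

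\end{document}
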